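# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR VOLATILITY ESTIMATION IN OPTION PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the optimal control problem by which Düring, Jüngel and Volkwein estimate the volatility in Dupire's equation, on a bounded interval of strikes and with zero interest rate. One exact expansion of the cost functional yields the existence of an optimal solution, the Lagrange multipliers and, for small residuals, the second-order sufficient optimality condition. It also shows that a local solution with small residual is the unique global solution. Two function spaces of the original formulation must be adjusted for general $L^2$ data. We recover the original state norm for compatible $H^1$ initial data, and the original multiplier space for residuals in $H^1_0$. Finally, an example shows that quadratic growth does not imply the second-order sufficient condition, contrary to a claim of the original paper.

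*Key words and phrases.* Dupire equation, coefficient identification, bilinear control, second-order conditions, polyhedricity.

## 1. Introduction

In a local volatility model, the volatility of an asset is a deterministic function $\sigma$ of time and price. This function cannot be observed and has to be inferred from traded options. By a result of Dupire [7], the price $u(t,x)$ of a European call with maturity $t$ and strike $x$ solves, for zero interest rate,
$$u_t-qu_{xx}=0,\qquad q=\tfrac12x^2\sigma^2. \tag{1.1}$$
Recovering $q$ from prices $u_T$ quoted for one maturity $T$ is ill-posed. Tikhonov regularization of the calibration problem was studied, for instance, in [5, 9, 14].

Düring, Jüngel and Volkwein [8] treat (1.1) as an equality constraint and impose pointwise bounds on $q$. They prove the existence of an optimal solution (Theorem 2.9) and of Lagrange multipliers (Theorem 2.10, Corollary 2.16). Their analysis culminates in Theorem 2.22, which we take as the main theorem: *the second-order sufficient condition holds at a local solution whose residual is small enough.* Their route passes through differentiability and surjectivity properties of the constraint, an abstract multiplier theorem, and a distributional identification of the multiplier. Existence is obtained separately, by passing to the limit in the state equation. We know of no other proof. All numbers and comments refer to the 2006 version of [8].

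We derive the main theorem, and the results on which it rests, from a single identity. Since (1.1) is bilinear, any two feasible points $\omega^*$ and $\omega=\omega^*+(h,w)$ satisfy
$$J(\omega)-J(\omega^*)=\ell(h)+\tfrac12\mathbf Q(h,w)$$
without remainder. Here $J$ is the cost, and $\ell$ and $\mathbf Q$ are the gradient and the Hessian of the Lagrangian at $\omega^*$. Letting $h$ tend weakly to zero gives existence. Letting it tend to zero along a segment gives the first-order conditions. One bound on $\mathbf Q$ gives the second-order condition together with global optimality. The only tools are Sobolev embeddings and Lions' theory of linear parabolic equations.

The ingredients have precedents. Defining the multiplier by the adjoint equation is standard [18]. The closest earlier argument is that of Ahmad Ali, Deckelnick and Hinze [1], who expand the cost of a semilinear elliptic problem exactly and deduce global optimality from a small adjoint state. Related conditions occur in nonlinear Tikhonov regularization [11, 12] and in uniqueness results for bilinear control; see [10] and its references. The final absorption of the indefinite part of $\mathbf Q$ is the same as in [8]. Our contribution is to replace everything before that step by two short lemmas and their immediate consequences.

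Three statements of [8] are false as printed, and we treat them as follows.

* For $u_0\in L^2$, the state need not belong to the space used in [8, Theorem 2.3]. We measure its time derivative in $H^{-1}$, where the equation is posed. For compatible $u_0\in H^1$, such as the call pay-off with matching boundary values, we also prove the theorems in the original norm. We make no claim about that norm for other data.
* The multiplier for the boundary condition need not be square integrable up to $T$. We construct it in $H^1(0,T)'$. For the admissible set of [8] it lies in $L^2(0,T')$ for all $T'<T$, and in $L^2(0,T)$ if the residual is in $H_0^1$.
* One implication of [8, Theorem 2.21], which the main theorem does not use, fails. We prove the other implications and give a counterexample.

Section 2 contains the whole proof of the main theorem. In Section 3 we transfer the results to the original spaces and compare the second-order conditions. The counterexamples are in Section 4.

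## 2. The optimal control problem

We first state the problem and derive the expansion. The three theorems then follow from it.

### 2.1. Formulation and an exact expansion

Let $\Omega=(M,R)$ with $0<M<R$, and let $Q=(0,T)\times\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Coefficients belong to $H=H^{2,1}(Q)$, with
$$\langle q,h\rangle_H=\int_Q q_th_t+q_{xx}h_{xx}+q_xh_x+qh\,dx\,dt .$$
Put $\chi(x)=(R-x)/(R-M)$ and
$$Y=L^2(0,T;H_0^1(\Omega)),\qquad Z=C([0,T];H^1(\Omega)),\qquad W_0=\{w\in Y:w_t\in Y'\},$$
$$W=W_0\oplus\{\theta(t)\chi(x):\theta\in H^1(0,T)\},\qquad X=H\times W .$$
Sums and products carry their Hilbert norms, and $\langle\cdot,\cdot\rangle$ denotes duality. We use three textbook facts [6, Ch. XVIII], [15], [16].

**(F1)** The embedding $H\hookrightarrow Z$ is continuous, and $H\hookrightarrow L^2(0,T;H^1(\Omega))$ is compact.

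**(F2)** We have $W_0\hookrightarrow C([0,T];L^2(\Omega))$, and for $w,\lambda\in W_0$,
$$\langle w_t,\lambda\rangle+\langle\lambda_t,w\rangle=(w(T),\lambda(T))-(w(0),\lambda(0)).$$

**(F3)** Let $b(t;\cdot,\cdot)$ be bilinear forms on $H_0^1(\Omega)$, measurable in $t$, with
$$|b(t;\varphi,\psi)|\le c_1\|\varphi_x\|\|\psi_x\|,\qquad b(t;\varphi,\varphi)\ge c_2\|\varphi_x\|^2-c_3\|\varphi\|^2,\qquad c_2>0.$$
Then $w\mapsto(w_t+b(t;w,\cdot),w(0))$ is an isomorphism from $W_0$ onto $Y'\times L^2(\Omega)$. The norm of its inverse is bounded in terms of $c_1,c_2,c_3,\Omega,T$.

For $h\in Z$ and $u\in W$ define $hu_{xx}\in Y'$ by
$$\langle hu_{xx},\varphi\rangle=-\int_Q(h\varphi)_xu_x\,dx\,dt. \tag{2.1}$$
Since $H^1(\Omega)$ is an algebra,
$$|\langle hu_{xx},\varphi\rangle|\le C\|h\varphi\|_Y\|u\|_W,\qquad \|h\varphi\|_Y\le C\|h\|_Z\|\varphi\|_Y. \tag{2.2}$$
We abbreviate $A_qu=u_t-qu_{xx}$.

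Let $u_0,u_T\in L^2(\Omega)$, $u_D\in H^1(0,T)$ and $\beta>0$. Let $K\subset H$ be a nonempty closed convex set whose elements satisfy $q\ge a$ for a fixed $a>0$. This covers both admissible sets of [8],
$$\hat{\mathcal Q}_{\rm ad}=\{q\in H:q_{\min}\le q\le q_{\max}\},\qquad \mathcal Q_{\rm ad}=\{q\in\hat{\mathcal Q}_{\rm ad}:\|q\|_{L^\infty(0,T;H^2(\Omega))}\le C_{\rm ad}\}.$$
For $\omega=(q,u)\in X$ let
$$J(\omega)=\tfrac12\|u(T)-u_T\|^2+\tfrac\beta2\|q\|_H^2,\qquad e(\omega)=\big(A_qu,\;u(\cdot,M)-u_D,\;u(0)-u_0\big).$$
The problem is
$$\min J(\omega)\quad\text{subject to}\quad q\in K,\quad e(\omega)=0. \tag{P}$$
Points that satisfy the constraints are called *feasible*. For $N>0$ let $K_N=\{q\in K:\|q\|_Z\le N\}$. The constants $C,C_1,C_2$ depend only on $\Omega,T,a,N,u_0,u_D$.

**Lemma 2.1.** *Let $q\in K_N$.*

a) *The map $u\mapsto(A_qu,u(\cdot,M),u(0))$ is an isomorphism from $W$ onto $Y'\times H^1(0,T)\times L^2(\Omega)$, and its inverse has norm at most $C$. In particular, there is exactly one feasible point $(q,u)$, and $\|u\|_W\le C$.*

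b) *For $r\in L^2(\Omega)$ there is exactly one $\lambda\in W_0$ with*
$$-\lambda_t-(q\lambda)_{xx}=0,\qquad\lambda(T)=-r. \tag{2.3}$$
*It satisfies $\|\lambda\|_Y\le C\|r\|$ and*
$$(r,w(T))+\langle A_qw,\lambda\rangle+(\lambda(0),w(0))=0\quad\text{for all }w\in W_0. \tag{2.4}$$

*Proof.* The form $b(t;\varphi,\psi)=(\varphi_x,(q(t)\psi)_x)$ is bounded by $C$. From $\|\varphi\|_{L^\infty}^2\le\|\varphi\|\|\varphi_x\|$ and Young's inequality,
$$b(t;\varphi,\varphi)\ge a\|\varphi_x\|^2-N\|\varphi\|^{1/2}\|\varphi_x\|^{3/2}\ge\tfrac a2\|\varphi_x\|^2-C\|\varphi\|^2 .$$
Part a) is (F3), after subtracting $\theta\chi$ to remove the boundary value $\theta$; note that $A_q(\theta\chi)=\theta'\chi$. For b), apply (F3) to the transposed form with time reversed. By (2.3), $\langle A_qw,\lambda\rangle=\langle w_t,\lambda\rangle+\langle\lambda_t,w\rangle$, so (2.4) is (F2). $\square$

Let $\omega^*=(q^*,u^*)$ be any feasible point. Its *residual* is $r^*=u^*(T)-u_T$, and its *adjoint state* $\lambda^*$ solves (2.3) with $q=q^*$ and $r=r^*$. Define
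$$\ell(h)=\beta\langle q^*,h\rangle_H-\langle hu^*_{xx},\lambda^*\rangle, \tag{2.5}$$
$$\mathbf Q(h,w)=\|w(T)\|^2+\beta\|h\|_H^2-2\langle hw_{xx},\lambda^*\rangle. \tag{2.6}$$
The Lagrangian is the quadratic polynomial $L(\omega,p)=J(\omega)+\langle e(\omega),p\rangle$ in $\omega$, where $p=(\lambda,\mu,\nu)\in Y\times H^1(0,T)'\times L^2(\Omega)$. Whenever $\lambda=\lambda^*$, we have $L_q(\omega^*,p)=\ell$, and $\mathbf Q$ is the quadratic form of $L''(\omega^*,p)$. The null space of $e'(\omega^*)$ is
$$\mathcal N=\{(h,w)\in H\times W_0:\ A_{q^*}w=hu^*_{xx},\ w(0)=0\}. \tag{2.7}$$

**Lemma 2.2.** *Let $\omega^*$ and $\omega=(q,u)=\omega^*+(h,w)$ be feasible, with $q^*,q\in K_N$. Then*
$$J(\omega)-J(\omega^*)=\ell(h)+\tfrac12\mathbf Q(h,w), \tag{2.8}$$
$$\|w\|_W\le C_1\|h\|_H. \tag{2.9}$$
*Estimate (2.9) also holds for all $(h,w)\in\mathcal N$.*

*Proof.* Subtracting the two state equations gives $w\in W_0$, $w(0)=0$ and
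$$A_{q^*}w=hu_{xx}=hu^*_{xx}+hw_{xx}. \tag{2.10}$$
Both $hu_{xx}$ and $hu^*_{xx}$ have norm at most $C\|h\|_H$ in $Y'$, by (2.2) and (F1). So Lemma 2.1 a) gives (2.9) in both cases. Expanding the squares,
$$J(\omega)-J(\omega^*)=(r^*,w(T))+\beta\langle q^*,h\rangle_H+\tfrac12\|w(T)\|^2+\tfrac\beta2\|h\|_H^2 .$$
By (2.4) and (2.10), the first term equals $-\langle hu^*_{xx}+hw_{xx},\lambda^*\rangle$. This is (2.8). $\square$

### 2.2. Existence of optimal solutions

**Theorem 2.3.** *Problem (P) has a global solution.*

*Proof.* We first note that, for fixed $\lambda\in Y$,
$$h_n\rightharpoonup0\text{ in }H\quad\Longrightarrow\quad\|h_n\lambda\|_Y^2\le C\int_0^T\|h_n(t)\|_{H^1}^2\|\lambda(t)\|_{H^1}^2\,dt\to0. \tag{2.11}$$
Indeed, by (F1) the first factor is uniformly bounded and tends to zero in measure, so dominated convergence applies.

Let $\omega_n=(q_n,u_n)$ be a minimizing sequence. Since $\beta>0$, a subsequence of $(q_n)$ converges weakly in $H$ to some $q^*\in K$, and all these coefficients lie in one $K_N$. Let $\omega^*$ be the feasible point with coefficient $q^*$, and put $(h_n,w_n)=\omega_n-\omega^*$. The $w_n$ are bounded, so (2.8), (2.2) and (2.11) give
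$$J(\omega_n)-J(\omega^*)\ge\ell(h_n)-C\|h_n\lambda^*\|_Y\|w_n\|_W\to0 .$$
Hence $\omega^*$ is optimal. $\square$

### 2.3. First-order necessary optimality conditions

**Theorem 2.4.** *Let $\omega^*$ be a local solution to (P). There is exactly one $p^*$ with $L_u(\omega^*,p^*)=0$, namely $p^*=(\lambda^*,\mu^*,\lambda^*(0))$, where*
$$\langle\mu^*,\theta\rangle=\big[\theta\Lambda\big]_0^T-\int_0^T\theta'\Lambda\,dt,\qquad\Lambda(t)=(\lambda^*(t),\chi). \tag{2.12}$$
*Moreover,*
$$\ell(q-q^*)\ge0\quad\text{for all }q\in K. \tag{2.13}$$
*Thus $\xi^*=-\ell$ lies in the normal cone to $K$ at $q^*$, and $L_q(\omega^*,p^*)+\xi^*=0$.*

*Proof.* We have
$$L_u(\omega^*,p^*)v=(r^*,v(T))+\langle A_{q^*}v,\lambda^*\rangle+\langle\mu^*,v(\cdot,M)\rangle+(\lambda^*(0),v(0)).$$
This vanishes for $v\in W_0$ by (2.4), and for $v=\theta\chi$ by (2.12). The multiplier is unique because the map in Lemma 2.1 a) is onto.

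For $q\in K$, apply Lemma 2.2 to the feasible point with coefficient $q^*+s(q-q^*)$. This point tends to $\omega^*$ as $s\searrow0$, and we obtain $0\le s\,\ell(q-q^*)+O(s^2)$. This proves (2.13). $\square$

Inequality (2.13) is the variational inequality (2.24) of [8]. Formula (2.12) is the weak form of $\mu^*=(q^*\lambda^*)_x(\cdot,M)$; see Proposition 3.1.

### 2.4. Second-order analysis

Let $R_K=\{s(q-q^*):s\ge0,\ q\in K\}$, and let the tangent cone $T_K$ be its closure in $H$. The *second-order sufficient condition* requires $\mathbf Q$ to be coercive on the critical cone
$$\mathcal C(\omega^*)=\{(h,w)\in\mathcal N:\ h\in T_K,\ \ell(h)=0\}.$$

**Theorem 2.5 (Main theorem).** *For every $N$ there is a constant $C_2>0$ with the following property. Let $\omega^*$ be a local solution to (P), or just a feasible point satisfying (2.13), with $q^*\in K_N$ and*
$$\|u^*(T)-u_T\|\le\frac{\beta}{2C_2}.$$
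*Then, with $\kappa=\beta/(2+2C_1^2)$,*
$$\mathbf Q(h,w)\ge\kappa\|(h,w)\|_X^2\quad\text{for all }(h,w)\in\mathcal N, \tag{2.14}$$
*so the second-order sufficient condition holds. Furthermore,*
$$J(\omega)\ge J(\omega^*)+\tfrac\kappa2\|\omega-\omega^*\|_X^2\quad\text{for all feasible }\omega\text{ with }q\in K_N. \tag{2.15}$$
*For $K=\mathcal Q_{\rm ad}$ and $N=C_{\rm ad}$ we have $K_N=K$, and $\omega^*$ is then the unique global solution.*

*Proof.* Let $(h,w)$ be an element of $\mathcal N$ or one of the differences $\omega-\omega^*$ in (2.15). By (2.2), (F1), (2.9) and Lemma 2.1 b),
$$2|\langle hw_{xx},\lambda^*\rangle|\le C\|h\|_H\|w\|_W\|\lambda^*\|_Y\le C_2\|r^*\|\,\|h\|_H^2 .$$
Therefore $\mathbf Q(h,w)\ge\frac\beta2\|h\|_H^2\ge\kappa\|(h,w)\|_X^2$. This proves (2.14). Together with (2.8) and (2.13), it proves (2.15). $\square$

## 3. Comparison with the original formulation

In this section we return to the function spaces of [8] and to its Theorem 2.21.

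### 3.1. The function spaces

With $V=\{\varphi\in H^1(\Omega):\varphi(R)=0\}$, the state space of [8] is
$$W(0,T)=\{u\in L^2(0,T;V):u_t\in L^2(0,T;V')\},$$
and $\mu^*$ is sought in $L^2(0,T)$. Example 4.1 shows that both choices need assumptions on the data.

**Proposition 3.1.** a) *Let $u_0\in V$ and $u_0(M)=u_D(0)$. Then all states lie in $H$, and (2.9) improves to $\|w\|_H\le C\|h\|_H$. Consequently Theorems 2.3–2.5 hold, with other constants, when states are measured in the norm of $W(0,T)$.*

b) *Let $q^*\in L^\infty(0,T;H^2(\Omega))$, as is the case for $K=\mathcal Q_{\rm ad}$. Then on each interval $[0,T')$ with $T'<T$, the multiplier $\mu^*$ is the square integrable function $(q^*\lambda^*)_x(\cdot,M)$. If $r^*\in H_0^1(\Omega)$, this holds with $T'=T$, and $L_u(\omega^*,p^*)$ vanishes on $W(0,T)$.*

*Proof.* Let $q\in K_N$ and $v\in W_0$, with $f=A_qv\in L^2(Q)$ and $v(0)\in H_0^1(\Omega)$. We claim that
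$$\|v\|_H\le C\big(\|f\|_{L^2(Q)}+\|v_x(0)\|\big). \tag{3.1}$$
Let $\Pi_m$ be the $L^2$ projection onto the first $m$ Dirichlet eigenfunctions of $-\partial_{xx}$. Solve $v^m_t=\Pi_m(qv^m_{xx}+f)$ with $v^m(0)=\Pi_mv(0)$. Testing with $-v^m_{xx}$ gives
$$\frac{d}{dt}\|v_x^m\|^2+a\|v^m_{xx}\|^2\le a^{-1}\|f\|^2 .$$
Also $\|v^m_t\|\le\|qv^m_{xx}+f\|$. So the $v^m$ obey the bound (3.1). A weak limit solves the same problem as $v$ and equals $v$ by uniqueness.

a) Applied to $u-u_D\chi$, estimate (3.1) gives $\|u\|_H\le C$ for all states with $q\in K_N$. The right-hand sides in (2.7) and (2.10) are thus bounded by $C\|h\|_H$ in $L^2(Q)$, and (3.1) yields $\|w\|_{W(0,T)}\le C\|w\|_H\le C\|h\|_H$. Hence the feasible set and $\mathcal N$ are the same for both state spaces. On $\mathcal N$ and on the differences in Lemma 2.2, both product norms are equivalent to $\|h\|_H$.

b) The adjoint equation can be written as
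$$-\lambda_t^*-q^*\lambda^*_{xx}=2q^*_x\lambda^*_x+q^*_{xx}\lambda^*\in L^2(Q).$$
By (3.1) with time reversed, $(T-t)\lambda^*\in H$, and $\lambda^*\in H$ if $r^*\in H_0^1(\Omega)$. Since $\chi'$ is constant, integration by parts gives
$$\Lambda'=-((q^*\lambda^*)_{xx},\chi)=(q^*\lambda^*)_x(\cdot,M)\quad\text{in }L^2(0,T').$$
By (2.12), $\mu^*=\Lambda'$ there. If $T'=T$, then $L_u(\omega^*,p^*)$ is continuous on $W(0,T)$. It vanishes on the dense subspace $C^1([0,T];V)$, which is contained in $W$. $\square$

### 3.2. Relations between the second-order conditions

Let $\omega^*$ be feasible and satisfy (2.13). Theorem 2.21 of [8] asserts that, for $K=\hat{\mathcal Q}_{\rm ad}$, the following conditions are equivalent.

(i) For some $\rho>0$, $J(\omega)\ge J(\omega^*)+\rho\|\omega-\omega^*\|_X^2$ for all feasible $\omega$ near $\omega^*$.

(ii) For some $\kappa>0$, $\mathbf Q\ge\kappa\|\cdot\|_X^2$ on $\mathcal C(\omega^*)$.

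(iii) $\mathbf Q>0$ on $\mathcal C(\omega^*)\setminus\{0\}$.

The next theorem is a corrected version. Its proof is the classical compactness argument [2, 3], shortened by (2.8).

**Theorem 3.2.** *Conditions (ii) and (iii) are equivalent and imply (i). All three are equivalent if $K$ is polyhedric at $q^*$ for $\xi^*$, that is, if $R_K\cap\ker\ell$ is dense in $T_K\cap\ker\ell$.*

*Proof.* Suppose that
$$(h_n,w_n)\rightharpoonup(h,w)\text{ in }X,\qquad\|h_n\|_H=1,\qquad\limsup_n\mathbf Q(h_n,w_n)\le0. \tag{3.2}$$
By (2.11), $h_n\lambda^*\to h\lambda^*$ in $Y$, and therefore $\|w(T)\|^2-2\langle hw_{xx},\lambda^*\rangle\le-\beta$. As $\|h\|_H\le1$, it follows that
$$h\ne0,\qquad\mathbf Q(h,w)\le0. \tag{3.3}$$

Clearly (ii) implies (iii). If (ii) fails, then by (2.9) the closed convex cone $\mathcal C(\omega^*)$ contains a sequence satisfying (3.2). Its limit violates (iii).

If (i) fails, Lemma 2.2 gives feasible points $\omega^*+s_n(h_n,w_n)$ with $s_n\searrow0$, $\|h_n\|_H=1$, $(h_n,w_n)\rightharpoonup(h,w)$ and
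$$s_n^{-1}\ell(h_n)+\tfrac12\mathbf Q(h_n,w_n)\le o(1).$$
Since $\ell(h_n)\ge0$ and $\mathbf Q(h_n,w_n)$ is bounded, we obtain (3.2) and
$$q^*+s_nh_n\in K,\qquad\ell(h_n)=O(s_n). \tag{3.4}$$
By (2.10), $A_{q^*}w_n-h_nu^*_{xx}=s_nh_n(w_n)_{xx}\to0$ in $Y'$. Hence $(h,w)\in\mathcal C(\omega^*)$, and (3.3) violates (iii).

Finally assume (i). Let $(h,w)\in\mathcal N$ with $h\in R_K\cap\ker\ell$. For small $s>0$ there is a feasible point $\omega^*+s(h,w_s)$. The $w_s$ are bounded and $A_{q^*}(w_s-w)=sh(w_s)_{xx}$, so $w_s\to w$. Now (2.8) and (i) give $\mathbf Q(h,w)\ge2\rho\|(h,w)\|_X^2$. Since $w$ depends continuously on $h$, polyhedricity extends this inequality to $\mathcal C(\omega^*)$. $\square$

## 4. Examples

The following examples justify our departures from [8].

**Example 4.1 (the function spaces).** Let $R=M+\pi$. The solution of the heat equation with zero boundary values and initial value $1$ is
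$$z(t,x)=\frac4\pi\sum_{k\text{ odd}}\frac{e^{-k^2t}}{k}\sin k(x-M).$$
Its flux $z_x(t,M)=\frac4\pi\sum_{k\text{ odd}}e^{-k^2t}$ is asymptotic to $(\pi t)^{-1/2}$ as $t\searrow0$, so it is not in $L^2(0,T)$. Since $\frac d{dt}(z,\chi)=-z_x(\cdot,M)$ and $\chi\in V$, we have $z\notin W(0,T)$. Thus the data $q=1$, $u_0=1$, $u_D=0$ admit no state in $W(0,T)$.

Next take $u_0=0$, $u_D=0$, $u_T=1$, $q_{\min}=1$ and $q_{\max}=2$. The optimal solution is $(q^*,u^*)=(1,0)$, with $\lambda^*(t)=z(T-t)$. Hence $\mu^*\notin L^2(0,T)$.

**Example 4.2 (quadratic growth does not imply (iii)).** We construct a local solution for $K=\hat{\mathcal Q}_{\rm ad}$ at which (i) holds and $\mathbf Q$ is negative in a critical direction. The mechanism is known: infinitely many linear constraints can form a curved set [13], and curvature can outweigh a negative Hessian; see [3, Example 3.84] and [4, Section 6.1]. That the usual proofs of polyhedricity do not extend to second-order Sobolev spaces is noted in [17]; see also the survey [19].

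*Step 1: Scaling.* For small $\varepsilon>0$ let $\Omega=(1-\varepsilon\pi/2,1+\varepsilon\pi/2)$, $T=\varepsilon^2$ and $\beta=\varepsilon$. Substitute $t=\varepsilon^2\tau$ and $x=1+\varepsilon y$, so that $(\tau,y)\in D=(0,1)\times I$ with $I=(-\pi/2,\pi/2)$. Divide $J$, $\ell$ and $\mathbf Q$ by $\varepsilon$. All formulas keep their form on $D$, except that $\beta\langle q,h\rangle_H$ becomes
$$[q,h]=\int_D\varepsilon^{-1}(q_\tau h_\tau+q_{yy}h_{yy})+\varepsilon q_yh_y+\varepsilon^3qh\,dy\,d\tau .$$
We write $\bar h(y)=\int_0^1h(\tau,y)\,d\tau$.

*Step 2: A stationary point.* For even $q\in H^2(I)$ close to $1$, solve
$$-q\phi''=\alpha\phi,\qquad\phi(0)=1,\quad\phi'(0)=0.$$
The solution is even and depends smoothly on $(q,\alpha)$ in $C^2(\bar I)$. For $q=1$ it is $\cos(\sqrt\alpha\,y)$. By the implicit function theorem, the condition $\phi(\pi/2)=0$ determines $\alpha$ near $1$, and hence $\phi$, as smooth functions of $q$.

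Let $\gamma>0$ be a constant, to be fixed in Step 3 independently of $\varepsilon$. For $g\in H^2(I)$ put
$$G(\varepsilon,q)g=\int_Iq''g''+\varepsilon^2q'g'+\varepsilon^4qg+\varepsilon\gamma\alpha\phi^2q^{-2}g\,dy .$$
The space $P=\{g\in H^2(I):g\text{ even},\ g(0)=0\}$ is a Hilbert space with norm $\|g''\|_{L^2(I)}$. Regard $G$ as a map from a neighbourhood of $(0,1)$ in $\mathbb R\times(1+P)$ to $P'$. Then $G(0,1)=0$, and $G_q(0,1)$ is the Riesz isomorphism. So for small $\varepsilon$ there is $q^*\in1+P$ such that $G(\varepsilon,q^*)$ vanishes on $P$, and $q^*\to1$ in $H^2(I)$ as $\varepsilon\to0$. By symmetry, $G(\varepsilon,q^*)$ also vanishes on odd functions.

With $\alpha,\phi$ belonging to $q^*$, set
$$u^*=e^{-\alpha\tau}\phi,\qquad\lambda^*=\gamma e^{\alpha\tau}\phi/q^*,$$
and choose the data
$$u_0=\phi,\quad u_D=0,\quad u_T=u^*(1)+\lambda^*(1),\quad q_{\min}=q^*-y^4/20,\quad q_{\max}=q^*+1 .$$
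For small $\varepsilon$ we have $q_{\min}\ge1/2$. The point $\omega^*=(q^*,u^*)$ is feasible, and $\lambda^*$ is its adjoint state. Since $-\lambda^*u^*_{yy}=\gamma\alpha\phi^2/(q^*)^2$, and $\bar h-\bar h(0)$ is the sum of an odd function and an element of $P$,
$$\ell(h)=\varepsilon^{-1}G(\varepsilon,q^*)\bar h=m\,\bar h(0),\qquad m=\varepsilon^{-1}G(\varepsilon,q^*)1>0 .$$
Hence (2.13) holds.

*Step 3: A critical direction with $\mathbf Q<0$.* For $s>0$ we have $sy+3s^{4/3}\ge-y^4/20$, as one sees by distinguishing $|y|\le3s^{1/3}$ and $|y|>3s^{1/3}$. Therefore $h=y$ lies in $T_K$, and $\ell(y)=0$. Let $w$ be such that $(y,w)\in\mathcal N$.

As $\varepsilon\to0$, we have $[y,y]\to0$ and $\lambda^*\to\gamma e^\tau\cos y$ in $L^2(0,1;H_0^1(I))$. By Lemma 2.1 on $D$, the function $w$ converges to the solution of
$$w^0_\tau-w^0_{yy}=-e^{-\tau}y\cos y$$
with zero initial and boundary values. Expand $y\cos y=\sum_kd_k\psi_k$ in orthonormal Dirichlet eigenfunctions, $-\psi_k''=k^2\psi_k$. Then $w^0=-\sum_kd_kb_k\psi_k$ with $b_k(\tau)=\int_0^\tau e^{-k^2(\tau-s)-s}\,ds>0$ for $\tau>0$. Consequently
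$$\mathbf Q(y,w)\to\|w^0(1)\|^2-2\gamma\sum_kk^2d_k^2\int_0^1e^\tau b_k(\tau)\,d\tau .$$
The sum is positive, and $w^0$ does not depend on $\gamma$. Fix $\gamma$ so large that the limit is negative. Then (iii) fails for small $\varepsilon$.

*Step 4: Quadratic growth.* Let $(h,w)\in\mathcal N$ with $\bar h(0)=\bar h'(0)=0$. With norms taken in $L^2(D)$,
$$\|h-\bar h\|\le\|h_\tau\|,\qquad\|\bar h\|\le C\|h_{yy}\|,\qquad\|h_y\|\le C(\|h\|+\|h_{yy}\|).$$
Together with (2.2) and (2.9) on $D$, this gives
$$\mathbf Q(h,w)\ge(c\,\varepsilon^{-1}-C)\|h\|^2_{H^{2,1}(D)}, \tag{4.1}$$
where $c,C>0$ do not depend on $\varepsilon$. Fix $\varepsilon<c/C$, small enough for Steps 2 and 3.

Suppose that (i) fails. The proof of Theorem 3.2 provides $s_n\searrow0$ and $(h_n,w_n)\rightharpoonup(h,w)\in\mathcal N$ satisfying (3.3) and (3.4). By (3.4),
$$\bar h_n(0)=O(s_n),\qquad\bar h_n(y)\ge-\frac{y^4}{20s_n}.$$
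The $\bar h_n$ are bounded in $H^2(I)$, so $\bar h_n(y)=\bar h_n(0)+\bar h_n'(0)y+O(|y|^{3/2})$ uniformly in $n$. Taking $y=\pm s_n^{1/2}$ gives $\bar h_n'(0)=O(s_n^{1/4})$. Hence $\bar h(0)=\bar h'(0)=0$, and (4.1) contradicts (3.3). So (i) holds.

In this example $u_0$ and $r^*$ lie in $H_0^1(\Omega)$, $u_D=0$, and $q^*\in L^\infty(0,T;H^2(\Omega))$. By Proposition 3.1 it is therefore valid in the spaces of [8] as well. It refutes the implication (i) $\Rightarrow$ (ii) of [8, Theorem 2.21]. By Theorem 3.2, it also shows that $\hat{\mathcal Q}_{\rm ad}$ need not be polyhedric in $H^{2,1}(Q)$.
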